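# Stochastic direct search: A stepsize-free tail bound condition and minimal sample sizing

Claude

*Autonomous unpublished manuscript*

## Abstract

Rinaldi, Vicente, and Zeffiro proved that a stochastic direct-search method for non-smooth functions needs only $O(\Delta_k^{-2-\varepsilon})$ samples per iteration, where $\Delta_k$ is the stepsize, if the noise has a finite moment of order $1+2/\varepsilon$. We modify the acceptance test and the stepsize update, and show that $\Delta_k^{-2-\varepsilon}$ can then be replaced by any function that is unbounded as $\Delta_k\to0$, such as $\log\log(1/\Delta_k)$. A finite noise moment of any order above one suffices.

The conclusion is also stronger. Almost surely, every limit of points at which the stepsize is reduced is Clarke stationary, with no hypothesis on the density of the unsuccessful directions. If the stepsize is reduced more rarely and the iterates are bounded, all their limit points are Fréchet stationary, and they are local minimizers when the objective is semialgebraic.

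The sample requirement is sharp. In dimension at least three, no accept–reject method with uniform random directions and a bounded sample size can guarantee stationarity of all limit points, whatever its test and stepsize rule.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
in which $f$ is locally Lipschitz and is observed only through noisy samples $F(x,\xi)$. Our main example is an oracle such that, for some $r\in(1,2]$,
$$\mathbb E_\xi[F(x,\xi)]=f(x),\qquad \sup_{x\in Q}\mathbb E_\xi|F(x,\xi)-f(x)|^r<\infty\quad\text{for every compact }Q.\tag{1.2}$$
A direct-search iteration compares estimates of $f$ at the current point and at a nearby trial point, and then moves or stays. We ask how many samples an iteration must use, as a function of the stepsize $\Delta_k$, for the method to converge to stationary points.

### 1.1 A short review of sample sizes in stochastic derivative-free optimization

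The usual analyses of trust-region and direct-search methods require estimates with error $O(\Delta_k^2)$. Under finite variance this costs $O(\Delta_k^{-4})$ samples [3, 12].

Rinaldi, Vicente, and Zeffiro [24] accept a trial point when the estimated decrease is at least $\theta\Delta_k^q$, with $q>1$, and impose a tail bound of scale $\Delta_k^q$ on the error of that estimate. Their main theorem [24, Theorem 3.3] says that, almost surely, the limit of a subsequence of unsuccessful iterates is Clarke stationary, provided the directions of that subsequence are dense in the sphere. Under a finite moment of order $q/(q-1)$, their tail bound costs $O(\Delta_k^{-2q})$ samples if $q\le2$ and $O(\Delta_k^{-q^2})$ if $q>2$. This gives $O(\Delta_k^{-2-\varepsilon})$ when enough moments are finite. With common random numbers and suitably correlated errors they obtain $O(\Delta_k^{-\varepsilon})$.

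Palmieri, Rinaldi, and Shashaani [22] add extrapolation and prove complexity bounds, again under a tail bound of scale $\Delta_k^q$. For smooth objectives and Gaussian noise, the sequential test of Ding, Rinaldi, and Vicente [13] uses about $\Delta_k^{-2-s}$ samples when the true decrease has order $\Delta_k^s$, $0<s\le2$. Stratification helps when the random input of the oracle can be controlled [1]. All these analyses make the estimation error small compared with the stepsize. Finite-difference methods [20] use a bounded number of samples per iteration, but they move along a gradient estimate instead of accepting or rejecting the sampled point.

Our approach is closer to simulated annealing. Annealing with noisy values on a finite set is studied in [9, 14, 16], where the goal is convergence in probability to global minimizers. The view of estimation error as thermal noise appears in [6], and convergence to local minima under fast cooling is proved in [21] for a piecewise deterministic process. Methods whose trial steps do not shrink can have strong guarantees. Blind random search with about $k$ samples at iteration $k$ converges to the global minimizer [25], and with exact values a random exploration step makes all limit points directionally stationary [15].

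### 1.2 The contributions of this paper

We show that the estimates need not be accurate relative to the stepsize. Their error must tend to zero, but it may do so arbitrarily more slowly than $\Delta_k$. Let $N(\delta)$ be any function that is unbounded as $\delta\downarrow0$. Under (1.2), our method uses at most $N(\Delta_k)$ samples at iteration $k$ (Corollary 2.3), and almost surely it has the following properties.

- Every limit of points at which the stepsize is reduced is Clarke stationary (Theorem 3.6). This is the counterpart of [24, Theorem 3.3], without the density hypothesis.
- With rarer stepsize reductions and bounded iterates, the function values converge and every limit point is Fréchet stationary. If $f$ is semialgebraic, every limit point is a local minimizer (Theorem 3.10). Boundedness can be guaranteed when $f$ has bounded sublevel sets (Corollary 3.11).

Theorem 4.1 shows that a bounded sample size cannot give the second property.

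The method is a modification of the one in [24]. The trial step is drawn from a ball, the acceptance threshold is random, the estimate at the current point is retained, and a failure reduces the stepsize only with small probability. Some change is necessary, since the original method with sample means can fail with $o(\Delta_k^{-2})$ samples (Proposition 4.2). As in [24], the results concern samples per iteration. We do not claim a smaller total number of samples for reaching a given accuracy.

Several ingredients are borrowed. The acceptance rule is Barker's [7], and retaining the estimate to preserve reversibility is the pseudo-marginal construction [2]. Measuring stationarity by the Fisher information of a time-averaged law follows [5]. We also use the depth of a well [17], the path method [18], and the Dirichlet principle [10]. What is new is an almost sure analysis for arbitrary locally Lipschitz functions that is uniform in the ratio of estimation error to stepsize.

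### 1.3 Outline of the paper

Section 2 states the tail bound and its cost. Section 3 presents and analyzes the method, and Section 4 gives the lower bounds. Section 5 lists open questions. Two standard arguments are placed in the appendix.

## 2 A stepsize-free tail bound condition for function estimation

The method passes through levels $j=1,2,\dots$. Level $j$ has an accuracy $1/\beta_j$ and a stepsize $\delta_j$. The $\beta_j$ are integers with
$$\beta_1\ge4,\qquad \beta_{j+1}\ge4\beta_j,\tag{2.1}$$
and the stepsizes satisfy
$$\tfrac12\ge\delta_1>\delta_2>\cdots>0,\qquad \beta_j\delta_j\to0.\tag{2.2}$$
Both conditions are in force throughout. There is no positive lower bound on $\delta_j$ in terms of $\beta_j$.

We write $|E|$ for Lebesgue measure and a.s. for almost surely. A point $x$ is *Clarke stationary* if
$$f^\circ(x;d):=\limsup_{y\to x,\ s\downarrow0}\frac{f(y+sd)-f(y)}{s}\ge0\quad\text{for all }d\in\mathbb R^n.$$
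It is *Fréchet stationary*, which is a stronger property, if $\liminf_{y\to x}(f(y)-f(x))/\|y-x\|\ge0$.

### 2.1 The tail bound condition

**Assumption 2.1.** Conditionally on the past, a level-$j$ estimate $F_j(x)$ of $f(x)$ has a law $\nu_{j,x}$ on $[-j,j]$ that depends only on $j$ and, measurably, on $x$. For every compact $Q$ and all sufficiently large $j$,
$$\sup_{x\in Q}\ \mathbb P\big(|F_j(x)-f(x)|>1/\beta_j\big)\le e^{-\beta_j^2}.\tag{2.3}$$

The restriction to $[-j,j]$ is harmless. Projecting an estimate onto this interval cannot increase its error once $j\ge\max_Q|f|$.

### 2.2 Sample sizes under the condition

**Theorem 2.2.** Under (1.2), Assumption 2.1 can be satisfied with
$$p_j=(2\beta_j^2+1)\big\lceil j\beta_j^{r/(r-1)}\big\rceil$$
independent samples per estimate.

The estimator is a median of means, and the proof is in the appendix. No bound on the moment in (1.2) has to be known. An iteration of our method uses at most two estimates, which leads to the following result.

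**Corollary 2.3.** Let $N$ be any function with $\limsup_{\delta\downarrow0}N(\delta)=\infty$. For every sequence satisfying (2.1), there are stepsizes satisfying (2.2) such that $2p_j\le N(\delta_j)$ for all $j$.

*Proof.* The number $p_j$ does not depend on the stepsizes. With $\delta_0=1/2$, choose successively $\delta_j<\min\{\delta_{j-1},\beta_j^{-2}\}$ such that $N(\delta_j)\ge2p_j$. ∎

For $N(\delta)=\delta^{-\varepsilon}$ and $\beta_j=4^j$, the stepsizes can be taken geometric.

### 2.3 Comparison with existing conditions

Assumption 2.1 and the tail bound of [24] are not logically comparable. Ours concerns individual estimates, whose law is fixed during a level, and asks for high confidence. On the other hand, it allows errors and biases arbitrarily larger than the stepsize.

Both sampling models of [24] are covered. Their moment assumption implies (1.2). Their correlated model assumes common random numbers and $\mathbb E|\bar F(x,\xi)-\bar F(y,\xi)|^r\le D_r\|x-y\|^r$, where $\bar F=F-f$. In that case $F(x,\xi)-F(x_0,\xi)$ is an oracle for $f-f(x_0)$ that satisfies (1.2), at two calls per sample. Thus Corollary 2.3 also improves their $O(\Delta_k^{-\varepsilon})$ bound.

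## 3 A direct-search method for stochastic non-smooth functions

### 3.1 The scheme

Choose numbers $t_j\ge1$, which control the lengths of the levels, and put $\kappa_j=\delta_j^2/t_j$.

> **Algorithm 1. Direct search with a random threshold**
>
> 1. **Initialization.** Choose $x_0$ and a starting level $j=j_0\ge1$. Compute a level-$j$ estimate $f_0$ at $x_0$.
> 2. **For** $k=0,1,\dots$
> 3. Draw $g_k$ uniformly in the unit ball and $u_k$ uniformly in $(0,1)$, independently. Set $\theta_k=\beta_j^{-1}\log\frac{u_k}{1-u_k}$.
> 4. Compute a level-$j$ estimate $f_k^g$ at $x_k+\delta_jg_k$.
> 5. **If** $f_k-f_k^g\ge\theta_k$ (success), set $x_{k+1}=x_k+\delta_jg_k$ and $f_{k+1}=f_k^g$.
> 6. **Else** (failure), set $x_{k+1}=x_k$ and $f_{k+1}=f_k$. With probability $\kappa_j$, increase $j$ by one and replace $f_{k+1}$ by an estimate of the new level at $x_{k+1}$.
> 7. **End for**

The estimate that opens a level is charged to the first iteration of that level. We denote the random iterates and stepsizes by $X_k$ and $\Delta_k$, and the iterate at which level $j$ starts by $Y_j$. Thus the points $Y_j$, $j>j_0$, are the unsuccessful iterates at which the stepsize is reduced.

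**Remark 3.1.** A level has on average $1/\kappa_j$ failures and at most $1/\kappa_j+2j\beta_j$ successes. Indeed, given $s=\beta_j(f_k-f_k^g)$, the success probability is $\alpha=1/(1+e^{-s})$, and
$$\alpha-(1-\alpha)=\alpha(1-e^{-s})\le\alpha s.$$
The right side is the expected decrease of $\beta_jf_k$, whose net decrease over a level is at most $2j\beta_j$. Hence, for $t_j=1$ and $N(\delta)=\delta^{-\varepsilon}$, all the iterations with stepsize $\delta$ together use $O(\delta^{-2-\varepsilon})$ samples in expectation. This is the bound in [24] for a single iteration.

### 3.2 Convergence analysis under the tail bound condition

We first describe one level as a reversible Markov chain. The index $j$ is dropped from the parameters when it is fixed.

A *state* is a pair $z=(x,a)\in\mathbb R^n\times[-j,j]$, consisting of a point and its retained estimate. Functions of $x$ are also regarded as functions of $z$. Let $J$ be the uniform density on the ball of radius $\delta$ centered at the origin, and set
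$$m(dz)=\nu_{j,x}(da)\,dx,\qquad \pi(dz)=e^{-\beta a}m(dz),\qquad W(z,z')=\frac{J(x'-x)}{e^{\beta a}+e^{\beta a'}}.$$
A successful move from $z$ to $z'$ has density $e^{\beta a}W(z,z')$ with respect to $m(dz')$. The probability $\omega(z)$ of a failure at $z$ satisfies
$$\omega(z)\ge\tfrac12e^{-2j\beta}.\tag{3.1}$$
In particular, every level ends a.s., and $\Delta_k\to0$ a.s.

The transitions that do not end the level are described by the operator
$$T\varphi(z)=\int e^{\beta a}W(z,z')\varphi(z')\,m(dz')+(1-\kappa)\omega(z)\varphi(z).$$
It preserves positivity, it is symmetric with respect to $\pi$ because $W$ is symmetric, and $T1=1-\kappa\omega$. By (3.1), its norm is below one on $L^1(\pi)$, $L^2(\pi)$ and $L^\infty(\pi)$. Define
$$\mathcal E(\varphi,\psi)=\frac12\iint(\varphi(z)-\varphi(z'))(\psi(z)-\psi(z'))\,W(z,z')\,m(dz)\,m(dz')$$
and $\mathcal E(\psi)=\mathcal E(\psi,\psi)$. For $\varphi,\psi\in L^2(\pi)$,
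$$\langle\varphi,(I-T)\psi\rangle_\pi=\mathcal E(\varphi,\psi)+\kappa\int\omega\varphi\psi\,d\pi.\tag{3.2}$$

Suppose the level starts from the measure $v_0\pi$. By symmetry, its last state is distributed according to $\omega v\pi$, where $v=\kappa\sum_{i\ge0}T^iv_0$. Since $\kappa\sum_iT^i\omega=\sum_iT^i(1-T1)=1$, we have
$$(I-T)v=\kappa v_0,\qquad \|v\|_\infty\le\|v_0/\omega\|_\infty.\tag{3.3}$$

**Conventions.** In the estimates below, $X_0$ has a density bounded by some $M$. Lemma 3.5 removes this restriction. Fix an integer $R\ge1$, and let $Q\subset Q'\subset Q''$ be the closed cubes centered at the origin with half-sides $R$, $R+1$, $R+2$. Let $L\ge1$ be a Lipschitz constant of $f$ on $Q''$.

Constants $C$ may depend on $n,R,M,f$, the estimators and the parameter sequences, but not on $j$ or $j_0$. "Large $j$" means that $j\ge j_0$ and that $j$ exceeds such a constant. For large $j$ we have $|f|\le j$ on $Q''$, $L\beta\delta\le1$, $\beta\ge12j$, and (2.3) on $Q''$.

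Call a state *accurate* if $|a-f(x)|\le1/\beta$. For a Borel set $E\subset Q''$, let $\widetilde E$ be the set of accurate states with $x\in E$. For large $j$, an estimate at any point of $Q''$ is accurate with probability at least $1/2$, so $|E|/2\le m(\widetilde E)\le|E|$. Accurate estimates at points within distance $\delta$ differ by at most $3/\beta$. Therefore
$$c\le\omega\le1-c\quad\text{on }\widetilde{Q'},\qquad c=1/(2+2e^3).\tag{3.4}$$
Moreover, for every real $b$,
$$\pi\{z: x\in Q',\ f(x)\ge b\}\le Ce^{-\beta b}.\tag{3.5}$$
Indeed, the set is empty unless $b\le j$. Its accurate states contribute at most $|Q'|e^{1-\beta b}$, and the others at most $|Q'|e^{j\beta-\beta^2}\le|Q'|e^{-\beta b}$.

For a box $K$, let $\psi_K$ be the $m$-average of $\psi$ over $\widetilde K$. Let $\mathcal E_K(\psi)$ be the part of the integral $\mathcal E(\psi)$ over $\widetilde K\times\widetilde K$. We use the following nonlocal Poincaré inequality. It is of a standard type (compare [23]) and is proved in the appendix.

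**Lemma 3.2.** Let $j$ be large, and let $K\subset Q'$ be a box with sides in $[\ell,3\ell]$, where $\ell\ge\delta$. For bounded measurable $\psi$,
$$\int_{\widetilde K}(\psi-\psi_K)^2\,dm\le C(\ell/\delta)^2\,e^{\beta\max_Kf}\,\mathcal E_K(\psi).$$

The next lemma shows that the law at the end of a level has small energy. Its factor $\delta^2$ cancels the factor $\delta^{-2}$ above, which is why the stepsize can be arbitrarily small.

**Lemma 3.3.** Let $v_0\pi$ be the law of the first state of level $j$, let $v$ be as in (3.3), and put $\psi=(v+e^{-j\beta})^{1/2}$. For large $j$, the function $\psi$ is bounded and
$$\mathcal E(\psi)\le Cj\beta\delta^2/t,\qquad \int_{\widetilde{Q'}}\psi^2e^{-\beta f}\,dm\le C.\tag{3.6}$$
For every Borel function $\chi:\mathbb R^n\to[0,1]$ vanishing outside $Q$,
$$\mathbb E[\chi(Y_{j+1})]\le C\int_{\widetilde Q}\chi\,\psi^2e^{-\beta f}\,dm+C/\beta.\tag{3.7}$$

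*Proof.* Suppose $Y_j$ has a density $w_j\le M_j$. Then $v_0=w_j(x)e^{\beta a}$, so (3.1) and (3.3) give $v\le2M_je^{3j\beta_j}$. Hence $Y_{j+1}$ has a density bounded by $2M_je^{4j\beta_j}\le M_je^{5j\beta_j}$. This holds at every level. Since $\sum_{i<j}\beta_i\le\beta_j/3$, we may take $M_j\le Me^{2j\beta_j}$, and thus
$$v\le2Me^{5j\beta}.\tag{3.8}$$

Let $\varphi=\log(1+e^{j\beta}v)=\log\psi^2+j\beta$. Then $0\le\varphi\le Cj\beta$. Both $v$ and $\varphi\le e^{j\beta}v$ belong to $L^2(\pi)$, because $v$ is bounded and integrable. The inequality $4(\sqrt s-\sqrt{s'})^2\le(s-s')(\log s-\log s')$, together with (3.2) and (3.3), gives
$$4\mathcal E(\psi)\le\mathcal E(\varphi,v)\le\kappa\int\varphi v_0\,d\pi\le C\kappa j\beta.$$
This is the first bound in (3.6).

On accurate states, $e^{-\beta a}$ and $e^{-\beta f}$ agree up to a factor $e$. The second bound therefore follows from $\int\omega v\,d\pi=1$, (3.4), and $e^{-j\beta}e^{-\beta f}\le1$ on $Q'$.

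Finally, $\mathbb E[\chi(Y_{j+1})]=\int\chi\omega v\,d\pi$. The accurate states give the first term in (3.7). By (2.3) and (3.8), the other states contribute at most $2M|Q|e^{6j\beta-\beta^2}\le C/\beta$. ∎

The following lemma takes the place of [24, Lemma 3.2]. It controls difference quotients on a scale larger than the estimation error, in directions that the method need not have tested.

**Lemma 3.4.** Let $\rho_j=\sqrt{\log\beta_j}/\beta_j$. For every $\gamma>0$ and every $d$ with $\|d\|\le1$,
$$\sum_{j\ge j_0}\mathbb P\big(Y_{j+1}\in Q,\ \ f(Y_{j+1}+\rho_jd)\le f(Y_{j+1})-\gamma\rho_j\big)<\infty.$$

*Proof.* Let $j$ be large, so that $\rho\ge\delta$, and put
$$E=\{x\in Q: f(x+\rho d)\le f(x)-\gamma\rho\}.$$
Consider the cubes $S$ of a grid of side $\rho$ that meet $Q$. For each of them let $K\subset Q'$ be the concentric cube of side $3\rho$. With $\psi$ as in Lemma 3.3, set
$$A_K=\int_{\widetilde K}\psi^2e^{-\beta f}\,dm,\qquad V_K=\int_{\widetilde K}(\psi-\psi_K)^2e^{-\beta f}\,dm.$$
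Translation by $\rho d$ maps $S$ into $K$. Therefore
$$\int_{E\cap S}e^{-\beta f}\,dx\le e^{-\gamma\beta\rho}\int_Ke^{-\beta f}\,dx\le2e^{-\gamma\beta\rho}\int_{\widetilde K}e^{-\beta f}\,dm.$$
Using $\psi^2\le2\psi_K^2+2(\psi-\psi_K)^2$ and then $\psi_K^2\le2\psi^2+2(\psi-\psi_K)^2$, we obtain
$$\int_{\widetilde{E\cap S}}\psi^2e^{-\beta f}\,dm\le2V_K+8e^{-\gamma\beta\rho}(A_K+V_K).$$

The cubes $K$ have bounded overlap, and $\beta f$ varies by at most $C\beta\rho$ on each of them. Lemma 3.2 and (3.6) give $\sum_KA_K\le C$ and
$$\sum_KV_K\le C\rho^2e^{C\beta\rho}j\beta=Cj\,\frac{\log\beta}{\beta}\,e^{C\sqrt{\log\beta}}\le Cj\beta^{-1/2}.$$
By (3.7) and $\beta_j\ge4^j$,
$$\mathbb P(Y_{j+1}\in E)\le C\big(e^{-\gamma\sqrt j}+j2^{-j}\big),$$
which is summable. ∎

We next pass to arbitrary starting points.

**Lemma 3.5.** Let $B_j$ be an event determined by the states of level $j$. Suppose that a.s. only finitely many $B_j$ occur whenever $X_0$ has a bounded density, for every $j_0$. Then the same holds for every starting point $x_0$.

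*Proof.* Taking $X_0$ uniform on balls shows that, for each starting level, the exceptional starting points form a Lebesgue null set. From level $j+1$ on, the process is Algorithm 1 started at $Y_{j+1}$. Each trial point has an absolutely continuous law. Hence, on the event that a success has occurred before level $j+1$, the point $Y_{j+1}$ a.s. avoids the null set.

It remains to bound the probability of no earlier success. Choose $Q$ containing $x_0$. If level $j$ starts at $x_0$ with an accurate estimate, then by (3.4) it ends before its first success with probability at most $\kappa_j/c$. So for large $j$ the probability in question is at most $e^{-\beta_j^2}+\kappa_j/c$, which tends to zero. ∎

We can now prove the first main result. It holds for any $t_j\ge1$, in particular for $t_j=1$.

**Theorem 3.6.** Let $f$ be locally Lipschitz and let Assumption 2.1 hold. For every starting point, a.s. $\Delta_k\to0$ and every limit point of $\{Y_j\}$ is Clarke stationary. Under (1.2), this is achieved with at most $N(\Delta_k)$ samples at iteration $k$, for any prescribed $N$ with $\limsup_{\delta\downarrow0}N(\delta)=\infty$.

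*Proof.* We saw after (3.1) that $\Delta_k\to0$. Apply Lemma 3.4, the Borel–Cantelli lemma and Lemma 3.5 to all integers $R\ge1$, all rational $\gamma>0$ and all rational $d$ in the unit ball. Outside a single null set, along any subsequence $Y_{j+1}\to x^*$ and for every such $d$,
$$f^\circ(x^*;d)\ge\limsup\frac{f(Y_{j+1}+\rho_jd)-f(Y_{j+1})}{\rho_j}\ge0.$$
Since $f^\circ(x^*;\cdot)$ is continuous and positively homogeneous, $x^*$ is Clarke stationary. The sample bound follows from Theorem 2.2 and Corollary 2.3. ∎

### 3.3 Stationarity of all limit points

We now choose the levels long enough for the iterates to cross barriers of height $h_j$, but too short for barriers of height $4h_j$. Put
$$h_j=10^{-j},\qquad \eta_j=(n+2)\frac{\log\beta_j}{\beta_j}.$$
By (2.1), $\eta_{j+1}\le\eta_j/2$.

**Assumption 3.7.** For all sufficiently large $j$, $\ \beta_jh_j\ge3n\log\beta_j$ and $t_j\le e^{2\beta_jh_j}$.

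For example, $\beta_j=j^210^j$ and $t_j=e^{2j^2}$ satisfy all the parameter conditions of this subsection, in every dimension. The stepsizes are not involved, so Corollary 2.3 still applies.

For $x\in Q$, let $\mathcal C_h(x)$ be the connected component of $\{y\in Q:f(y)\le f(x)+h\}$ that contains $x$. It is compact. Call $x$ *improvable at level $j$* if $\mathcal C_{h_j}(x)$ contains a point $y$ with $f(y)<f(x)-\eta_j$.

**Lemma 3.8.** Let Assumptions 2.1 and 3.7 hold, and let $j$ be large.

(a) For $\chi$ as in Lemma 3.3, $\ \mathbb E[\chi(Y_{j+1})]\le C\beta^n\int\chi\,dx+Cj/\beta$.

(b) If $t=e^{2\beta h}$, the points improvable at level $j$ lie in a closed set $E_j$ with $\mathbb P(Y_{j+1}\in E_j)\le Cj/\beta$.

*Proof.* Divide $Q$ into $\beta^n$ closed cubes of side $\ell=2R/\beta\ge\delta$, called cells. On a box in $Q$ with sides at most $2\ell$, the function $\beta f$ varies by at most $C$. With $\psi$ as in Lemma 3.3, Lemma 3.2 and (3.6) give
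$$\sum_S\int_{\widetilde S}(\psi-\psi_S)^2e^{-\beta f}\,dm\le C(\ell/\delta)^2\mathcal E(\psi)\le Cj/\beta,$$
where the sum is over cells. Put $\lambda_S=\psi_S^2e^{-\beta\max_Sf}$. Then (3.7) yields
$$\mathbb E[\chi(Y_{j+1})]\le C\sum_S\lambda_S\int_S\chi\,dx+Cj/\beta.\tag{3.9}$$
By Jensen's inequality and (3.6), $\lambda_S\le C/m(\widetilde S)\le C\beta^n$. This proves (a).

For (b), let $E_j$ be the union of the cells that contain an improvable point. Let $S$ be such a cell, let $x\in S$ be improvable, and let $S^*$ be a cell containing a corresponding point $y$. The set $\mathcal C_h(x)$ is connected and is covered by finitely many closed cells. Hence $S$ and $S^*$ are joined by a chain of at most $\beta^n$ cells, all meeting $\mathcal C_h(x)$, in which consecutive cells intersect.

Two consecutive cells $S',S''$ lie in a box $K\subset Q$ with sides $\ell$ or $2\ell$, and $\beta\max_Kf\le\beta(f(x)+h)+C$. Jensen's inequality, Lemma 3.2 and (3.6) with $t=e^{2\beta h}$ give
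$$(\psi_{S'}-\psi_{S''})^2\le C\ell^{-n}\int_{\widetilde K}(\psi-\psi_K)^2\,dm\le Cj\beta^{n-1}e^{\beta(f(x)-h)}.$$
Adding the differences along the chain and using $e^{\beta h}\ge\beta^{3n}$, we get
$$(\psi_S-\psi_{S^*})^2\le Cj\beta^{3n-1}e^{\beta(f(x)-h)}\le Cj\beta^{-1}e^{\beta f(x)}.$$
The bound on $\lambda_{S^*}$ gives $\psi_{S^*}^2\le C\beta^ne^{\beta f(y)}\le C\beta^{-2}e^{\beta f(x)}$. Thus $\lambda_S\le Cj/\beta$. Now apply (3.9) to the indicator of $E_j$. ∎

The next lemma limits the increase of $f$ during a level. A union bound over the iterations would introduce a dependence on the stepsize, so we use the Dirichlet principle.

**Lemma 3.9.** Let Assumptions 2.1 and 3.7 hold, and let $j$ be large. The probability that $Y_j\in Q$ and at least one of the following events occurs is at most $C2^{-j}$:

(i) some iterate of level $j$ lies in $Q\cap\{f\ge f(Y_j)+4h_j\}$;

(ii) $Y_{j+1}$ lies in $Q\cap\{f\ge f(Y_j)+\eta_j\}$.

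*Proof.* For $x\in Q$, let $\chi_1(x)$ be the probability, given $Y_j=x$, that the first state is accurate and (i) occurs. Define $\chi_2$ in the same way for (ii), and set both functions to zero outside $Q$. Partition $Q$ into the sets
$$Q_b=\{x\in Q: b-1/\beta<f(x)\le b\},\qquad b\in\beta^{-1}\mathbb Z.$$
At most $C\beta$ of them are nonempty.

*Event (ii).* Start the level from the restriction of $m$ to $\widetilde{Q_b}$. Then $v_0=e^{\beta a}$ on that set and $v_0=0$ elsewhere. By (3.3) and (3.4), $v\le Ce^{\beta b}$. Hence (3.5) gives
$$\int_{Q_b}\chi_2\,dx\le Ce^{\beta b}\,\pi\{z:x\in Q,\ f(x)\ge b-1/\beta+\eta\}\le Ce^{-\beta\eta}=C\beta^{-n-2}.$$

*Event (i).* Put $b'=b-1/\beta+4h$ and $A=\{z:x\in Q,\ f(x)\ge b'\}$. Let $H(z)$ be the probability that the level, started at $z$, visits $A$. Then $H=1$ on $A$ and $H=TH$ outside $A$. Also $H\le\sum_iT^i\mathbf 1_A$, so $H\in L^2(\pi)$. Consider
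$$\varphi(z)=\big(1-2\operatorname{dist}(x,Q)\big)_+\,\min\big\{1,\ (1+\beta(f(x)-b'))_+\big\}.$$
This function equals one on $A$ and is $C\beta$-Lipschitz in $x$. By (3.5), $\pi\{\varphi\ne0\}\le Ce^{-\beta b'}$. Since $\int W(z,z')\,m(dz')\le e^{-\beta a}$, it follows that $\mathcal E(\varphi)\le C\beta^2\delta^2e^{-\beta b'}$.

The function $\varphi-H$ vanishes on $A$, and $(I-T)H$ vanishes outside $A$. So $\varphi-H$ and $H$ are orthogonal for the inner product (3.2), and
$$\kappa\int\omega H^2\,d\pi\le\langle H,(I-T)H\rangle_\pi\le\langle\varphi,(I-T)\varphi\rangle_\pi\le C\beta^2\delta^2e^{-\beta b'}.$$
For a start in $Q_b$, event (i) implies a visit to $A$. By Jensen's inequality, (3.4) and Assumption 3.7,
$$\int_{Q_b}\chi_1^2\,dx\le\int_{\widetilde{Q_b}}H^2\,dm\le Ce^{\beta b}\int\omega H^2\,d\pi\le C\beta^2te^{-4\beta h}\le C\beta^{2-6n}.$$

Summing over $b$, we find that both $\chi_1^2$ and $\chi_2$ have integral at most $C\beta^{-n-1}$. Apply Lemma 3.8(a) at level $j-1$, or the bound $M$ if $j=j_0$. Since $\beta_j\ge10^j$ for large $j$,
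$$\mathbb E[\chi_1(Y_j)^2]+\mathbb E[\chi_2(Y_j)]\le Cj10^{-j}\le C4^{-j}.$$
The Cauchy–Schwarz inequality gives $\mathbb E[\chi_1(Y_j)]\le C2^{-j}$. An inaccurate first state adds at most $e^{-\beta^2}$ to the probability. ∎

This leads to the second main result.

**Theorem 3.10.** Let $f$ be locally Lipschitz, and let Assumptions 2.1 and 3.7 hold with $t_j=e^{2\beta_jh_j}$. For every starting point the following holds a.s. If $\{X_k\}$ is bounded, then $f(X_k)$ converges and every limit point $x^*$ of $\{X_k\}$ has these properties.

(a) The function $f$ is constant on every continuous curve that starts at $x^*$ and stays in $\{f\le f(x^*)\}$. In particular, $x^*$ is Clarke stationary.

(b) If $f$ is semialgebraic, then $x^*$ is a local minimizer.

(c) If $\log\beta_j=o(\beta_jh_j)$, then $x^*$ is Fréchet stationary.

Under (1.2), the sample bound of Theorem 3.6 applies unchanged.

*Proof.* By the Borel–Cantelli lemma and Lemma 3.5, a.s. for every integer $R$ the events in Lemmas 3.8(b) and 3.9 occur for only finitely many $j$. Fix such an outcome with bounded iterates. Take any $R$ for which the closure of the set of iterates lies in the interior of $Q$, and let $j$ be sufficiently large.

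All iterates from level $j+1$ on satisfy
$$f(X_k)\le f(Y_{j+1})+4\sum_{i>j}h_i\le f(Y_{j+1})+h_j/2.$$
Their steps have length at most $\delta_j$, and $L\delta_j\le1/\beta_j\le h_j/2$. The polygonal path through these iterates therefore stays in $\mathcal C_{h_j}(Y_{j+1})$. Since $Y_{j+1}$ is not improvable at level $j$,
$$f\ge f(Y_{j+1})-\eta_j\quad\text{on }\mathcal C_{h_j}(Y_{j+1}).$$
Thus a tail of $\{f(X_k)\}$ lies in an interval of length $\eta_j+h_j/2$. As $j$ is arbitrary, the sequence converges.

Let $x^*$ be a limit point. It lies in $\mathcal C_{h_j}(Y_{j+1})$, and $f(x^*)\le f(Y_{j+1})+h_j/2$. Hence $\mathcal C_{h_j/2}(x^*)\subset\mathcal C_{h_j}(Y_{j+1})$. Because event (ii) of Lemma 3.9 no longer occurs, we also have
$$f(x^*)=\lim_if(Y_i)\le f(Y_{j+1})+\sum_{i>j}\eta_i\le f(Y_{j+1})+\eta_j.$$
Consequently, for all sufficiently large $j$,
$$f\ge f(x^*)-2\eta_j\quad\text{on }\mathcal C_{h_j/2}(x^*).\tag{3.10}$$

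(a) Given such a curve, parametrized on $[0,1]$, choose $R$ so large that $Q$ also contains it. The curve then lies in $\mathcal C_{h_j/2}(x^*)$ for every $j$, and (3.10) shows that $f=f(x^*)$ on it. If $f^\circ(x^*;d)<0$ for some $d$, a short segment in direction $d$ would contradict this.

(b) Suppose $x^*$ is not a local minimizer. Then it lies in the closure of the semialgebraic set $\{f<f(x^*)\}$. By the curve selection lemma [8, Theorem 2.5.5], every point in the closure of a semialgebraic set is the start of a continuous curve that lies in the set at all positive times. This contradicts (a).

(c) For large $j$, the ball of radius $h_j/(2L)$ around $x^*$ lies in $\mathcal C_{h_j/2}(x^*)$. If $h_{j+1}<2L\|y-x^*\|\le h_j$, then (3.10) gives
$$\frac{f(y)-f(x^*)}{\|y-x^*\|}\ge-40L\,\frac{\eta_j}{h_j}.$$
The right side tends to zero by hypothesis. ∎

Boundedness of the iterates is commonly assumed [3, 22]. Here it can be obtained from the objective.

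**Corollary 3.11.** Let Assumptions 2.1 and 3.7 hold, let $f$ have bounded sublevel sets, and let $X_0$ be uniform in the unit ball around $x_0$. There are $R$ and $C$, independent of $j_0$, such that all iterates lie in $[-R,R]^n$ with probability at least $1-C2^{-j_0}$.

*Proof.* Let $b$ be the maximum of $f$ on the ball, and choose $R$ with $\{f\le b+1\}\subset[-R+1,R-1]^n$. By enlarging $C$, we may assume that $j_0$ is large. By Lemma 3.9, with probability at least $1-C2^{-j_0}$, event (i) occurs at no level that starts in $Q$.

On this event, we show by induction that $f(X_k)\le b+1$ for all $k$. If the claim holds up to $k$, then $X_0,\dots,X_{k+1}$ lie in $Q$, since steps have length at most $1/2$. Therefore $f(X_{k+1})\le b+4\sum_jh_j<b+1$. ∎

Restarts raise this probability to one. Let $\{R_i\}$ take every positive integer value infinitely often. Start run $i$ as in the corollary with $j_0=i$, and abandon it for run $i+1$ if it leaves $[-R_i,R_i]^n$. The probability that all runs are abandoned is at most $C2^{-i}$ for infinitely many $i$, so it is zero. The final run is bounded, and the theorems above apply to it.

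## 4 Lower bounds on the sample size

### 4.1 A bounded sample size does not suffice

Consider any method of the following form. At iteration $k$ it has a history $\mathcal G_k$, which determines the current point $X_k$ and a step length $S_k>0$. It draws $U_k$ uniformly on the unit sphere, independently of $\mathcal G_k$, and takes at most $p$ new independent samples at $X_k+S_kU_k$. It then moves to this point or stays, by a possibly randomized rule that depends only on $\mathcal G_k$ and these samples.

We call this an *isotropic accept–reject method with sample size $p$*. The history may contain any number of samples at the current and earlier points. When their sample sizes are bounded, Algorithm 1 and the direct search of [24] with uniform directions belong to this class.

**Theorem 4.1.** Let $n\ge3$, $f(x)=\sqrt{1+\|x\|^2}$, and $F(x,\xi)=f(x)+\xi$, where $\xi$ has density $\frac12e^{-|\xi|}$. For every isotropic accept–reject method with finite sample size $p$ and $X_0\ne0$,
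$$\mathbb P(X_k\to0)=0.$$
Hence a.s. the iterates are unbounded or have a non-stationary limit point.

*Proof.* Let $V(x)=\|x\|^{-1/2}$. This function is superharmonic on $\mathbb R^n$, and away from the origin its Laplacian is $-\frac12(n-\frac52)\|x\|^{-5/2}$. For a unit vector $e_1$ and $U$ uniform on the sphere, put
$$\mu(\sigma)=1-\mathbb E[V(e_1+\sigma U)],\qquad \mu_1(\sigma)=\mathbb E|V(e_1+\sigma U)-1|.$$
Spherical means of a superharmonic function do not increase with the radius. So $\mu$ is nonnegative and nondecreasing, and $\mu_1\le2$. Taylor's formula gives $\mu(\sigma)=\frac{n-5/2}{4n}\sigma^2+o(\sigma^2)$ and $\mu_1(\sigma)=O(\sigma)$ as $\sigma\downarrow0$. Thus there are $c_1,c_2>0$ with
$$\mu(\sigma)\ge c_1\min\{\sigma^2,1\},\qquad \mu_1(\sigma)\le c_2\min\{\sigma,1\}.$$

Condition on $\mathcal G_k$, and write $x=X_k$ and $s=S_k$. We have $x\neq0$ a.s., since a trial point equals the origin with probability zero. Let $\alpha(u)$ be the acceptance probability given $U_k=u$. Let $\alpha_0$ be the acceptance probability if the new samples were centered at $f(x)$ instead.

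Since $f$ is 1-Lipschitz, the ratio of the two joint sample densities lies in $[e^{-ps},e^{ps}]$. So $|\alpha(u)-\alpha_0|\le2ps\,\alpha_0$ when $ps\le1$. In that case, with $\sigma=s/\|x\|$,
$$\begin{aligned}\mathbb E[V(X_{k+1})\mid\mathcal G_k]-V(x)&\le\alpha_0V(x)\big(-\mu(\sigma)+2ps\,\mu_1(\sigma)\big)\\&\le\alpha_0V(x)\min\{\sigma^2,1\}\big(-c_1+2pc_2\max\{\|x\|,s\}\big).\end{aligned}$$
Choose $\rho>0$ with $2p\rho\le1$ and $4pc_2\rho\le c_1$. The last expression is nonpositive when $\|x\|\le\rho$ and $s\le2\rho$. If $\|x\|\le\rho$ and $s>2\rho$, an accepted step leaves the ball of radius $\rho$. Hence, for all integers $k_0$ and $b$, the process
$$V(X_k)\,\mathbf 1\{V(X_{k_0})\le b,\ \ \|X_i\|\le\rho\text{ for }k_0\le i\le k\},\qquad k\ge k_0,$$
is a nonnegative supermartingale, and so it is a.s. bounded. If $X_k\to0$, one of these countably many processes tends to infinity. This proves the first claim. The second follows because the origin is the only stationary point. ∎

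This oracle satisfies (1.2). By Theorem 3.10 and Corollary 3.11, any unbounded sample budget gives $X_k\to0$ on the same problem, with probability as close to one as desired.

### 4.2 The original scheme needs order $\Delta_k^{-2}$ samples

The direct search of [24] multiplies the stepsize by at most $1+\tau$ after a success and by $1-\tau$ after every failure, where $\tau\in(0,1)$. When noise dominates the test, the stepsize then collapses. Huang and Zhang [19] study this kind of non-convergence for direct search with exact values.

**Proposition 4.2.** Let $f$ be 1-Lipschitz and the noise be additive and standard Gaussian. There are $c_\tau,C_\tau>0$, depending only on $\tau$, with the following property. Run [24, Algorithm 1] with any unit directions, and suppose that whenever $\Delta_k\le\rho$ its two estimates are independent means of at most $c_\tau\Delta_k^{-2}$ new samples each. Then
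$$\mathbb P\Big(\sum_k\Delta_k\le\rho\Big)\ge1-C_\tau\sqrt{\Delta_0/\rho}.$$

*Proof.* When $\Delta_k\le\rho$, the estimated decrease is conditionally Gaussian, with mean at most $\Delta_k$ and variance at least $2\Delta_k^2/c_\tau$. The threshold is positive, so the success probability is at most $\frac12+\sqrt{c_\tau}$. By strict concavity of the square root, we can choose $c_\tau<1/4$ so small that
$$\gamma:=\big(\tfrac12+\sqrt{c_\tau}\big)\sqrt{1+\tau}+\big(\tfrac12-\sqrt{c_\tau}\big)\sqrt{1-\tau}<1.$$
Let $\bar k$ be the first index with $\Delta_k>\rho$. By induction, $\mathbb E[\sqrt{\Delta_k}\,\mathbf 1\{k\le\bar k\}]\le\gamma^k\sqrt{\Delta_0}$. By Markov's inequality, $\sum_{k\le\bar k}\sqrt{\Delta_k}\le\sqrt\rho$ with probability at least $1-\sqrt{\Delta_0/\rho}/(1-\gamma)$. On this event $\bar k=\infty$ and $\sum_k\Delta_k\le\rho$. ∎

Thus, if no stationary point lies within distance $\rho$ of $x_0$ and $\Delta_0$ is small, that method converges to a non-stationary point with high probability.

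## 5 Concluding remarks and future work

For isotropic accept–reject methods in dimension at least three, stationarity of all limit points requires an unbounded number of samples per iteration, and any unbounded budget is enough. The positive result needs only one noise moment above the first, and it holds for every locally Lipschitz objective in every dimension.

Three questions remain. First, the results are asymptotic. A level in Theorem 3.10 has on average at least $\beta_j^{6n}$ iterations, and we do not know whether the short levels of Theorem 3.6 already make all limit points Clarke stationary. Second, the proof needs symmetric trial steps, so it does not cover the trust-region method of [24], whose steps depend on a model Hessian. Third, Theorem 4.1 leaves dimensions one and two open.

## A Appendix

*Proof of Theorem 2.2.* We use the median-of-means argument for heavy tails, as in [11]. Split the samples into $s=2\beta^2+1$ blocks of size $b=\lceil j\beta^{r/(r-1)}\rceil$. Take the median of the block means and project it onto $[-j,j]$.

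The von Bahr–Esseen inequality [4] states that $\mathbb E|\sum_iZ_i|^r\le2\sum_i\mathbb E|Z_i|^r$ for independent centered variables $Z_i$ and $1\le r\le2$. Let $M_r$ bound the moment in (1.2) on a compact set $Q$. By Markov's inequality, at any $x\in Q$ a block mean has error above $1/\beta$ with probability at most
$$2M_r\beta^rb^{1-r}\le2M_rj^{1-r}.$$
For large $j$ this is at most $1/32$. The median has error above $1/\beta$ only if more than half of the block means do. This has probability at most
$$2^s32^{-s/2}=8^{-s/2}\le e^{-s}\le e^{-\beta^2}.$$
For $j\ge\max_Q|f|$, the projection does not increase the error. ∎

*Proof of Lemma 3.2.* Divide each side of $K$ into $s=\lceil6\sqrt n\,\ell/\delta\rceil$ equal parts. This gives $s^n$ congruent boxes $K_i$, indexed by $i\in\{1,\dots,s\}^n$, each of diameter at most $\delta/2$. Write $i\sim i'$ when two boxes share a face. Let
$$D(i,i')=\big(\mathbb E[(\psi(Z)-\psi(Z'))^2]\big)^{1/2},$$
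where $Z$ and $Z'$ are independent and follow the normalized restrictions of $m$ to $\widetilde{K_i}$ and $\widetilde{K_{i'}}$. By Minkowski's inequality, $D$ satisfies the triangle inequality.

Join distinct indices by a grid path that corrects the coordinates one after another. Each path has at most $ns$ edges, and each edge lies on at most $s^{n+1}$ paths. Join an index to itself by going to a neighbor and back. The Cauchy–Schwarz inequality then gives
$$\sum_{i,i'}D(i,i')^2\le Cs^{n+2}\sum_{i\sim i'}D(i,i')^2.$$
The masses $m(\widetilde{K_i})$ agree up to a factor two, and points of neighboring boxes are within distance $\delta$. Therefore
$$\iint_{\widetilde K\times\widetilde K}(\psi(z)-\psi(z'))^2\,dm\,dm\le Cs^{n+2}\iint_{\widetilde K\times\widetilde K}(\psi(z)-\psi(z'))^2\,\mathbf 1\{\|x-x'\|\le\delta\}\,dm\,dm.$$
The left side equals $2m(\widetilde K)\int_{\widetilde K}(\psi-\psi_K)^2\,dm$, and $2m(\widetilde K)\ge\ell^n$. On $\widetilde K\times\widetilde K$ the indicator is at most $C\delta^ne^{\beta\max_Kf}W(z,z')$. Since $s\le C\ell/\delta$, the lemma follows. ∎
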